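# Self-Healing Distributed Learning over Finite-Rate Links: A Data-Rate Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— A distributed learning algorithm is self-healing if it returns to the optimum from any state of the agents. We determine how fast it can do so, uniformly over states, when messages have a bounded number of bits. The setting is a synchronous connected network with smooth, strongly convex costs whose minimizers lie in a known box. For nondecreasing $\varphi$, some deterministic algorithm with bounded messages recovers $k$ binary digits of the solution in $O(\varphi(k))$ rounds if and only if $\sum_k 1/\varphi(k)<\infty$. Linear convergence is therefore impossible, whatever the memory and the amount of local training. If a linear rate, no faster than a problem-dependent threshold, is required only down to an error $\epsilon$, the optimal message length is $\Theta(\log\log(1/\epsilon))$. Private randomness removes the obstruction: bounded messages then give exact linear convergence in mean square from every state. The algorithms attaining these bounds are built on Local Training ADMM.**

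## I. Introduction

Agents that train a model over a peer-to-peer network exchange messages of finite length. Over a long run they also suffer transient faults, such as corrupted packets or overwritten memory. One would like an algorithm that converges linearly to the exact solution, sends a bounded number of bits per round, and recovers from every transient fault.

The literature offers these properties in pairs. Local Training ADMM (LT-ADMM), proposed by Ren, Bastianello, Johansson and Parisini [1] on the basis of [2], needs no special initialization. Neither do the methods studied in [3], [4], and we borrow the term *self-healing* from [3]. With a static quantizer, however, the experiments of [1] reach only a neighborhood of the solution, and resolving an error $\epsilon$ takes about $\log(1/\epsilon)$ bits per coordinate.

Differential quantizers with a shrinking range give exact linear convergence with bounded messages [5], [6], [7]. Their guarantees assume that both ends of each link hold the same coder state, which one fault can destroy. Exactness can also be obtained with small step-sizes, at a sublinear rate [8]. Coder mismatch has been studied for stabilization [9], and the bit complexity of fault-free optimization goes back to [10]. We know of no result that determines whether the three properties can coexist.

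This paper settles the question for smooth, strongly convex costs with bounded minimizers, on any fixed connected graph with synchronous rounds. Let $T(k)$ be the worst-case number of rounds needed after a fault to reach and keep accuracy $2^{-k}$. The contributions are the following.

- Every deterministic algorithm with $B$-bit messages satisfies $\sum_{k\ge4}1/T(k)\le 4cB/n$, where $n$ is the model dimension and $c$ is the edge connectivity. Informally, the $k$-th digit must be rechecked every $T(k)$ rounds forever, and all these checks share the links. Since the harmonic series diverges, $T(k)=O(k)$ is impossible.
- An extension of LT-ADMM attains, up to a constant factor, every nondecreasing profile for which the series converges. It also attains the optimal order of message length for linear convergence down to a prescribed error floor, at all rates below a problem-dependent threshold.
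- With private coin flips, the same algorithm converges linearly in mean square from every state, with bounded messages.

Several tools come from other fields. The lower bound combines the cut-and-paste argument of communication complexity [11] with the entropy method of priority encoding [12] and harmonic broadcasting [13]. The algorithm uses local checking with global reset [14], a windows schedule [15], and Toeplitz hashing [16]. Omitting the leading digits of messages appears in [17], and randomness is known to shorten distributed verification [18]. The new results are the recovery law itself and an optimization algorithm that meets it at all accuracies at once.

## II. Problem Formulation and Algorithm Design

### A. Problem formulation

A network of $N\ge2$ agents seeks

$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\mathcal N_i$ for the neighbors of $i$.

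*Assumption 1:* Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$, and its minimizer lies in $[-1,1]^n$.

*Assumption 2:* The graph is fixed, undirected and connected. Its diameter is $D$ and its smallest edge cut has $c$ edges.

Some bound on the minimizers is necessary, since finitely many bits cannot locate a point of an unbounded set.

In a *$B$-bit algorithm*, each agent has a state in an arbitrary set. In round $t$, which leads from time $t$ to time $t+1$, it sends $B$ bits to each neighbor and then updates its state using the bits received. Its output $y_{i,t}$ is read from its state. These rules, and the prescribed initial state, may depend in any way on the agent's identity and cost, the graph, $\mu$, $L$ and $t$. In particular, local training is unrestricted. The error is

$$\varepsilon_t=\max_i\|y_{i,t}-x^*\|.$$

*Definition 1:* The *recovery time* $T(k)$ of a deterministic algorithm is the least integer $T\ge0$ with the following property. For all costs satisfying Assumption 1, every time $t_0$ and every joint state at time $t_0$, the fault-free continuation has $\varepsilon_t\le2^{-k}$ for all $t\ge t_0+T$. If there is no such integer, $T(k)=\infty$.

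We also use a weaker requirement. The time $T_S(k)$ is defined in the same way, but only for $t_0<S$ and for states reached from the prescribed initialization by corrupting messages before time $t_0$. Both times are nondecreasing in $k$, and $T_S(k)\le T(k)$.

### B. Algorithm design

*Local training.* Fix $\rho>0$, an integer $\tau\ge1$, and $0<\gamma\le1/(L+\max_i\rho_i)$, where $\rho_i=\rho|\mathcal N_i|$. One round of LT-ADMM [1] is

$$\phi^0=x_i,\quad \phi^{s+1}=\phi^s-\gamma\Big(\nabla f_i(\phi^s)+\rho_i\phi^s-\sum_{j\in\mathcal N_i}z_{ij}\Big),\quad x_i^+=\phi^\tau,\tag{2a}$$

$$m_{ij}=z_{ij}-2\rho x_i^+,\tag{2b}$$

$$z_{ij}^+=\tfrac12(z_{ij}-\hat m_{ji}),\tag{2c}$$

where $\hat m_{ji}$ is agent $i$'s reconstruction of $m_{ji}$.

We let each edge carry a set $I_{ij}=I_{ji}$ of coordinates. For each coordinate, the edges carrying it must form a connected spanning subgraph. On coordinates outside $I_{ij}$, agent $i$ sets $\hat m_{ji}=m_{ij}$. Let $n_0=\max|I_{ij}|$. When every edge carries every coordinate, this is the iteration of [1]. Smaller sets serve only to obtain the right dependence on $c$.

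*Coding.* Let $H,U,Q$ be positive integers, chosen in (8). Agent $i$ keeps a counter $a_i\in\{0,1,\dots\}$, which defines

$$\lambda_i=\lfloor a_i/H\rfloor,\qquad \sigma_i=U2^{-\lambda_i}.$$

For each neighbor $j$ it keeps two strings of $\lambda_i$ *digits* in $\{-2,\dots,2\}^{I_{ij}}$. The string $p_{ij}$ holds the settled leading digits of its own message, and $\hat p_{ji}$ is its copy of $p_{ji}$. A string represents the vector

$$\operatorname{val}(p)=U\sum_{l\ge1}2^{-l}p[l].$$

Only the offset of a message from this value is transmitted. Expressions involving strings are restricted to the coordinates $I_{ij}$.

*Audits.* Each message also has a field that lets the receiver check its copy. There are two versions.

**Periodic audit.** Choose periods $P_1\le P_2\le\cdots$, each a power of two or $\infty$, such that $\beta=\lceil\sum_l1/P_l\rceil$ is finite. Assign to each $l$ with $P_l<\infty$ one of $\beta$ lanes and a residue class modulo $P_l$, with the classes in each lane disjoint.

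This can be done greedily. When $l$ is reached, the density already used is below $\beta$, so some lane is not full. Its occupied part is a union of classes modulo $P_l$, so one such class is free.

In each lane, agent $i$ sends the digit $p_{ij}[l]$ whose class contains $a_i$, or zero if there is no such digit. It adds two bits of $a_i$: its parity, and the bit just above its lowest 1 (zero if $a_i=0$).

**Random audit.** Write digits as binary vectors, with three bits per coordinate. In each round, agent $i$ draws a fresh uniform binary vector $\omega^{(1)}$ of that length. It sends $\omega^{(1)}$ and the parity

$$\sum_{l=1}^{\lambda_i}\langle\omega^{(l)},p_{ij}[l]\rangle \bmod 2,$$

where $\omega^{(l)}$ is the vector that, according to its records, it sent to $j$ exactly $l-1$ rounds earlier. Agent $i$ keeps the last $a_i$ vectors for each direction of each link.

In both versions the receiver recomputes the field from its own counter, copy and records, using the received $\omega^{(1)}$ in the random version. The audit *passes* if the two fields agree.

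*Resets.* Agent $i$ also keeps a countdown $r_i\in\{0,\dots,2D\}$ and the output $y_i\in[-3U,3U]^n$. To *clear* means to set $x_i,z_{ij},a_i$ to zero and to empty all strings and records. Clearing leaves $y_i$ unchanged.

**Algorithm 1** Audited LT-ADMM, one round at agent $i$.

1. *Local training.* Compute $x_i^+$ and $m_{ij}$ by (2a) and (2b).
2. *Communication.* Let $q_{ij}$ be $Q(m_{ij}-\operatorname{val}(p_{ij}))/\sigma_i$, rounded to the nearest integers and clipped to $[-Q,Q]$. Send $r_i$, $q_{ij}$ and the audit field to each neighbor $j$.
3. *Countdown.* Let $\bar r_i$ be the largest countdown among $i$ and its neighbors. If $\bar r_i>0$, set $r_i=\bar r_i-1$, clear, and end the round.
4. *Alarm.* If any of these tests fails, set $r_i=2D$, clear, and end the round.
   - (T1) $\|x_i\|\le U$, and $\|z_{ij}\|\le U$ for all $j$.
   - (T2) $\|x_i^+-x_i\|\le\sigma_i$.
   - (T3) $\|m_{ij}-\operatorname{val}(p_{ij})\|\le\sigma_i$ for all $j$.
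   - (T4) All incoming audits pass.
5. *Regular step.*
   - Decode $\hat m_{ji}=\operatorname{val}(\hat p_{ji})+\sigma_iq_{ji}/Q$, apply (2c), and set $x_i=x_i^+$.
   - Clip $y_i$ coordinatewise to the box $\{y:\|y-x_i^+\|\le\sigma_i\}$.
   - Record the audit vectors, if any, and increase $a_i$ by one.
   - If $H$ now divides $a_i$, append the rounding of $2q_{ij}/Q$ to $p_{ij}$, and that of $2q_{ji}/Q$ to $\hat p_{ji}$.

*Remark 1:* The algorithm is time-invariant, and a fault may overwrite all its variables, counters included. Tests (T1) and (T2) keep $y_i$ in its range. The separate output is needed because an error in a remote digit may be discovered very late. The resulting reset must not destroy the accuracy already reached.

## III. Convergence Analysis

Assumptions 1 and 2 hold throughout.

***Theorem 1:*** Every deterministic $B$-bit algorithm satisfies, for every integer $S\ge1$,

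$$\sum_{k\ge4}\Big(\frac1{T_S(k)}-\frac1S\Big)_+\le\frac{4cB}{n}.\tag{3}$$

Consequently $\sum_{k\ge4}1/T(k)\le4cB/n$.

***Theorem 2:*** There are integers $H,U,Q,k_0,B_0$, depending only on the graph, $n,\mu,L,\rho,\tau,\gamma$ and the sets $I_{ij}$, such that the following hold for all $k\ge1$.

(i) With the periodic audit, Algorithm 1 uses at most $B_0+3n_0\lceil\sum_l1/P_l\rceil$ bits per message, and

$$T(k)\le5D+3H(k+k_0)+P_{k+k_0}.$$

(ii) With the random audit, it uses at most $B_0+3n_0$ bits per message. From every state at time $0$, and for every integer $u\ge0$,

$$\mathbb P\big[\varepsilon_t\le2^{-k}\text{ for all }t\ge5D+3H(k+k_0)+u\big]\ge1-2^{-u}.$$

Moreover, $\mathbb E\,\varepsilon_t^2\le17U^24^{-k}$ for $t\ge5D+5H(k+k_0)$.

***Corollary 1:*** Fix the graph, $n$, $\mu$ and $L$, and consider deterministic algorithms.

(a) *Achievable rates.* Let $\varphi\ge1$ be nondecreasing. Some algorithm with finite $B$ has $T(k)=O(\varphi(k))$ if and only if $\sum_k1/\varphi(k)<\infty$.

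(b) *Rate and error floor.* There are constants $h_0,k_0$ such that the following holds for each $h\ge h_0$. Let $B^*(K)$ be the least $B$ for which some algorithm has $T(k)\le h(k+k_0)$ for all $1\le k\le K$. As $K\to\infty$,

$$\frac{n}{4ch}\ln K-O(1)\le B^*(K)\le\frac{12}{h}\Big\lceil\frac{3n}{c}\Big\rceil\ln K+O(1).$$

For $n\ge c$, the two leading terms agree up to a universal factor on every graph.

(c) *Price of a linear rate.* If a $B$-bit algorithm has $T_S(k)\le g_S+hk$ for all $k$, with $g_S\ge0$ and $h>0$, then

$$g_S\ge Se^{-1-4chB/n}-4h.$$

*Remark 2:* By (a), a worst-case error $\exp(-\Omega(t/\log^{1+\delta}t))$, measured $t$ rounds after a fault, is achievable for every $\delta>0$ but not for $\delta=0$. By (c), a linear rate can be kept only with a delay proportional to the time during which faults may occur. Theorem 1 allows time-varying rules, so it also covers pseudorandom algorithms with a fixed seed.

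### A. Proof of the lower bound

Take a cut $(\mathcal V_1,\mathcal V_2)$ with $c$ edges and $|\mathcal V_1|\ge N/2$. Put $T_l=T_S(2l+2)$ and fix any $J\ge1$ with $T_J\le S$. If there is none, (3) is trivial.

For $s=(s_1,\dots,s_J)$ with $s_l\in\{0,1\}^n$, let $v(s)=2\sum_l4^{-l}s_l$ and

$$f_i(x)=\tfrac\mu2|x-v(s)|^2\quad(i\in\mathcal V_1),\qquad f_i(x)=\tfrac\mu2|x|^2\quad(i\in\mathcal V_2).$$

Assumption 1 holds, and $x^*(s)=|\mathcal V_1|v(s)/N$. If $s$ and $s'$ differ in one of their first $l$ entries, then

$$\|x^*(s)-x^*(s')\|\ge\tfrac23\,4^{-l}>2\cdot2^{-(2l+2)}.\tag{4}$$

Let $M_t(s)$ be the $2cB$ bits that cross the cut in round $t$ of the fault-free run on instance $s$.

*Every window determines a prefix.* We claim that, for $0\le t<S$, the window $(M_t,\dots,M_{t+T_l-1})$ determines $s_1,\dots,s_l$.

Suppose $s$ and $s'$ give the same window. Run instance $s$, but before time $t$ corrupt the cut messages so that $\mathcal V_1$ receives those of run $s$ and $\mathcal V_2$ receives those of run $s'$. The costs in $\mathcal V_2$ do not depend on the instance. So at time $t$, side $\mathcal V_1$ is in its state from run $s$, and side $\mathcal V_2$ is in its state from run $s'$.

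Now stop the corruption. Since the windows coincide, induction shows that each side continues to follow its own run for $T_l$ rounds. At time $t+T_l$, the output of an agent in $\mathcal V_2$ is therefore within $2^{-(2l+2)}$ of both $x^*(s)$ and $x^*(s')$. By (4), the claim follows. It also shows that $T_l\ge1$.

*Counting information.* Let $s$ be uniformly random, and redefine $M_t$ to be constant for $t\notin[0,S)$. With $\operatorname{Ent}$ denoting entropy in bits, set

$$F_l(w)=\sum_{t\in\mathbb Z}\operatorname{Ent}(M_t,\dots,M_{t+w-1}\mid s_1,\dots,s_l).$$

Only finitely many terms are nonzero. Apply submodularity of entropy to the windows of length $w$ starting at $t$ and $t+1$, and sum over $t$. This gives

$$F_l(w+1)+F_l(w-1)\le2F_l(w).$$

Since $F_l(0)=0$, the ratio $F_l(w)/w$ is nonincreasing.

Adding $s_l$ to the conditioning never increases the entropy of a window. By the claim, it lowers the entropy by exactly $n$ for each of the $S-T_l+1$ windows of length $T_l$ inside $[0,S)$. With $T_0=1$, we obtain

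$$\frac{F_{l-1}(T_{l-1})}{T_{l-1}}\ge\frac{F_{l-1}(T_l)}{T_l}\ge\frac{F_l(T_l)}{T_l}+n\,\frac{S-T_l}{T_l}.$$

Summing over $l$ and using $F_0(1)\le2cBS$ yields

$$\sum_{l=1}^J\Big(\frac1{T_l}-\frac1S\Big)\le\frac{2cB}{n}.$$

This holds for every admissible $J$. Since $T_S(2l+3)\ge T_l$, inequality (3) follows. Finally, use $T_S\le T$ and let $S\to\infty$. This proves Theorem 1. □

### B. LT-ADMM with message errors

The analysis in [1] assumes a regular graph and exact messages, so we prove the estimate needed here. Stack the variables as $\xi=(x,z)$. Let $e$ collect the errors $\hat m_{ji}-m_{ji}$ on the carried coordinates, with zeros elsewhere. In stacked expressions, $x^*$ is repeated $N$ times.

*Lemma 1:* There are $\theta\in(0,1)$ and an integer $\Gamma\ge1$, independent of the costs, and for each instance a function $d\ge0$, such that a step of (2) satisfies

$$d(\xi)\le\Gamma(1+\|\xi\|),\qquad d(\xi^+)\le\theta d(\xi)+\Gamma\|e\|,\tag{5a}$$

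$$(1+4\rho)\max\{\|x-x^*\|,\|x^+-x^*\|\}\le d(\xi),\tag{5b}$$

$$\|z^+-z\|\le d(\xi)+\|e\|.\tag{5c}$$

*Proof:* Let $(Ax)_{ij}=x_i$. Let $\Pi$ swap the entries $ij$ and $ji$ on carried coordinates and fix all other entries. Then $m=z-2\rho Ax^+$ and $z^+=(z-\Pi m-e)/2$.

Let $\mathcal Z$ be the set of points $(x^*,\rho Ax^*+b)$ with $\Pi b=-b$ and $\sum_jb_{ij}=\nabla f_i(x^*)$ for all $i$. These are fixed points when $e=0$. The gradients sum to zero, so routing each coordinate along a spanning tree of edges carrying it gives such a $b$. Since $|x^*|\le L\sqrt n/\mu$, this point is bounded uniformly over the instances.

First take $e=0$, and translate any chosen point of $\mathcal Z$ to the origin. Then (2a) is gradient descent on

$$g(\phi)=\tilde f_i(\phi)+\tfrac{\rho_i}2|\phi|^2-\langle u_i,\phi\rangle,\qquad u_i=\sum_jz_{ij},$$

where

$$\tilde f_i(\phi)=f_i(x^*+\phi)-f_i(x^*)-\langle\nabla f_i(x^*),\phi\rangle\ge\tfrac\mu2|\phi|^2.$$

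Put $\alpha_i=1-\gamma\rho_i\in(0,1)$. Strong convexity and the descent lemma give

$$2\gamma\, g(\phi^{s+1})\le\alpha_i|\phi^s|^2-|\phi^{s+1}|^2.$$

Multiply by $\alpha_i^{\tau-1-s}$, sum over $s$, and use that $g(\phi^s)$ is nonincreasing. With $\eta_i=\rho_i\alpha_i^\tau/(1-\alpha_i^\tau)$, this gives

$$g(x_i^+)\le\tfrac{\eta_i}2|x_i|^2-\tfrac{\eta_i+\rho_i}2|x_i^+|^2,$$

and therefore

$$\rho_i|x_i^+|^2-\langle u_i,x_i^+\rangle\le\tfrac{\eta_i}2\big(|x_i|^2-|x_i^+|^2\big)-\tfrac\mu2|x_i^+|^2.\tag{6}$$

We also have the identities

$$|m|^2=|z|^2+4\rho\sum_i\big(\rho_i|x_i^+|^2-\langle u_i,x_i^+\rangle\big),$$

$$|z^+|^2=\tfrac12|z|^2+\tfrac12|m|^2-|z^+-z|^2.$$

Together with (6), they show that $V(\xi)=|z|^2+\rho\sum_i(\eta_i+\mu/2)|x_i|^2$ satisfies

$$V(\xi^+)\le V(\xi)-\mathcal R,\qquad \mathcal R=\tfrac{\rho\mu}2\big(|x|^2+|x^+|^2\big)+|z^+-z|^2.\tag{7}$$

Let $\delta(\xi)$ be the distance to $\mathcal Z$ in the norm $\sqrt V$. We show that $\delta(\xi)^2\le C\mathcal R$ for some $C>1$ independent of the costs.

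If $\phi^*$ minimizes $g$, contraction of gradient descent gives $|x_i^+-\phi^*|\le\alpha_i|x_i-\phi^*|$. Hence

$$|u_i|\le(L+\rho_i)|\phi^*|\le\frac{L+\rho_i}{1-\alpha_i}\big(|x_i|+|x_i^+|\big).$$

Moreover, $(I+\Pi)z=2\rho\Pi Ax^+-2(z^+-z)$. Thus $x$, $A^Tz$ and $(I+\Pi)z$ are all $O(\sqrt{\mathcal R})$. The common kernel of these fixed linear maps is the translated set $\mathcal Z$, which proves the bound on $\delta$.

Now apply (7) at the point of $\mathcal Z$ nearest to $\xi$. It gives

$$\delta(\xi^+)^2\le(1-1/C)\,\delta(\xi)^2,\qquad \mathcal R\le\delta(\xi)^2.$$

An error leaves $x^+$ unchanged and shifts $z^+$ by $-e/2$. So (5) holds with $\theta=\sqrt{1-1/C}$, with $d$ a large enough constant multiple of $\delta$, and with $\Gamma$ large enough. □

We now fix the parameters:

$$H=\Big\lceil\frac2{1-\theta}\Big\rceil,\quad U=14H\Gamma,\quad Q=2HU,\quad k_0=\big\lceil\log_2\big(U^2+(D+1)U\big)\big\rceil.\tag{8}$$

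Note that $\theta^H\le1/4$.

### C. Resets and clean runs

Call the network *clean* if all agents are cleared and all countdowns are zero. Start from any state at time $0$, and let $t_1\le\infty$ be the first round containing an alarm.

*Lemma 2:* All agents take regular steps in the rounds $2D\le t<t_1$. If $t_1<\infty$, then:

- The network is clean at some time $t_c$ with $t_1+D<t_c\le t_1+3D$.
- No regular step occurs in the rounds $t_1+D\le t<t_c$.
- If also $t_1\ge2D$, an agent that misses a regular step in a round $t\ge t_1$ takes no further one before $t_c$.

*Proof:* Without alarms, the largest countdown decreases by one per round until it is zero. This proves the first sentence.

Every round satisfies $r_i^+\ge\bar r_i-1$. So at time $t>t_1$, each agent within distance $t-t_1-1$ of the first alarm has countdown at least $2D-(t-t_1-1)$. Consequently, every agent sees $\bar r_i>0$ in rounds $t_1+D,\dots,t_1+2D$. These rounds contain neither alarms nor regular steps.

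Let $t_2$ be the last round before $t_1+D$ containing an alarm. At time $t_2+1$ the largest countdown is $2D$. After $D$ more rounds, which contain no alarm, all countdowns equal $D$. They then reach zero together at $t_c=t_2+1+2D$, with all agents cleared.

If $t_1\ge2D$, all countdowns are zero at time $t_1$. By induction, an agent that misses a regular step in a round $t\in[t_1,t_1+D)$ leaves that round with countdown at least $2D-(t-t_1)>0$. It therefore misses the next one too. □

*Lemma 3:* From a clean state, no alarm ever occurs and $\varepsilon_t$ is nonincreasing. After $lH+1$ rounds, $\varepsilon_t\le2U2^{-l}$.

*Proof:* Count time from the clean state, and call rounds $lH,\dots,(l+1)H-1$ epoch $l$. Assume that all rounds before $t$ were regular. We show that round $t$ passes all tests.

Counters, strings and records agree at both ends of every link, so (T4) passes. In each earlier round $s$ of epoch $l$, test (T3) excluded clipping. Hence

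$$\|e_s\|\le\frac{U2^{-l}}{2Q}=\frac{2^{-l}}{4H}.$$

Write $d_s=d(\xi_s)$. By (5a), $d_0\le\Gamma$ and $d_{(l+1)H}\le d_{lH}/4+\Gamma2^{-l}/4$. Up to time $t$, we therefore have $d_{lH}\le\Gamma2^{-l}$, and $d_s\le\frac54\Gamma2^{-l}$ throughout epoch $l$.

By (5b) and (5c), $\|m_{s+1}-m_s\|\le d_s+\|e_s\|+d_{s+1}$. So for $s<t$ in epoch $l$,

$$\|\xi_{s+1}-\xi_s\|\le3\Gamma2^{-l},\qquad\|m_{s+1}-m_s\|\le3\Gamma2^{-l}.\tag{9}$$

Summing the first bound gives $\|\xi_t\|\le6H\Gamma\le U$, which is (T1).

Now let $t$ lie in epoch $l$. Then $\|x_{t+1}-x_t\|\le2d_t\le U2^{-l}$, which is (T2).

For (T3) with $l=0$, the strings are empty. Since $\xi_0=0$, (5b) gives $\|m_0\|\le d_0\le\Gamma$. Thus $\|m_t\|\le\Gamma+3H\Gamma\le U$.

For $l\ge1$, the appended digit puts $\operatorname{val}(p_{ij})$ within $U2^{-l}/2$ of the message decoded in round $lH-1$. That message had error at most $2^{-l}$. By (9), the true message has since moved by at most $6H\Gamma2^{-l}$. The total is at most $(U/2+7H\Gamma)2^{-l}=U2^{-l}$, which is (T3).

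So all rounds are regular. In epoch $l$, the box used in step 5 has radius $U2^{-l}$ and contains $x^*$, by (5b). Clipping to this box cannot increase the error of any coordinate, and it leaves an error of at most $2U2^{-l}$. □

### D. Runs from an arbitrary state

Fix integers $k\ge1$ and $u\ge0$, and put

$$\Lambda=k+k_0,\qquad t_a=2D+\Lambda H,\qquad t_b=t_a+\Lambda H+u.$$

If $t_1\ge t_a$, every string has at least $\Lambda$ digits at time $t_a$, by Lemma 2. These digits stay unchanged up to time $t_1$.

Call a run *deceived* if $t_1\ge t_b$ although, at time $t_a$, some $p_{ij}$ differs from its copy $\hat p_{ij}$ within the first $\Lambda$ digits.

*Lemma 4:* A run that is not deceived has $\varepsilon_t\le2^{-k}$ for all $t\ge5D+3H\Lambda+u$.

*Proof:* If $t_1<t_b$, Lemmas 2 and 3 give $\varepsilon_t\le2U2^{-\Lambda}\le2^{-k}$ for all $t\ge t_b+3D+\Lambda H$. This is the stated time.

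Otherwise, the first $\Lambda$ digits agree on every link. Consider a round $t\in[t_a,t_1)$ and a link from $i$ to $j$, and let $\bar p$ be the common prefix of length $\Lambda$. By (T3),

$$\|m_{ij}-\operatorname{val}(\bar p)\|\le U2^{-\lambda_i}+2U\big(2^{-\Lambda}-2^{-\lambda_i}\big)\le2U2^{-\Lambda}.$$

The decoded message obeys the same bound, because $\|q_{ij}\|\le Q$ and $\lambda_j\ge\Lambda$. Hence $\|e_t\|\le4U2^{-\Lambda}$, even if the two counters differ.

Test (T1) gives $\|\xi_{t_a}\|\le U$. By (5) and (8), for $t_a+\Lambda H\le t\le t_1$,

$$\|x_t-x^*\|\le\theta^{\Lambda H}\Gamma(1+U)+\frac{4\Gamma U2^{-\Lambda}}{1-\theta}\le U^22^{-\Lambda}.$$

At these times step 5 also ensures $\|y_i-x_i\|\le U2^{-\Lambda}$. This settles the case $t_1=\infty$.

If $t_1<\infty$, Lemma 2 shows that each agent takes at most $D$ further regular steps before $t_c$, all before it first clears. By (T2), each of them moves $x_i$ by at most $U2^{-\Lambda}$. Clearing does not change $y_i$. Thus

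$$\varepsilon_t\le\big(U^2+(D+1)U\big)2^{-\Lambda}\le2^{-k}\qquad\text{for }t_b\le t\le t_c.$$

After $t_c$ the error is nonincreasing, by Lemma 3. □

*Lemma 5:* With the periodic audit and $u=P_\Lambda<\infty$, no run is deceived. With the random audit, a run is deceived with probability at most $2^{-u}$.

*Proof:* *Periodic audit.* Suppose that $t_1\ge t_b$, and take neighbors $i,j$. In rounds $t_a,\dots,t_a+P_\Lambda-1$, the difference $a_i-a_j$ is constant. We claim that $P_\Lambda$ divides it.

Otherwise, let $2^\nu<P_\Lambda$ be the largest power of two dividing it. If $\nu=0$, the parity bits differ. If $\nu\ge1$, one of these rounds has

$$a_i\equiv a_j\equiv2^{\nu-1}\pmod{2^\nu}.$$

In that round, the second counter bit of both agents is the bit of weight $2^\nu$, and these bits differ. Either case causes an alarm, a contradiction.

So the counters agree modulo $P_l$ for every $l\le\Lambda$. Each of the first $\Lambda$ digits is then compared with its copy in one of these rounds, and no discrepancy can survive.

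*Random audit.* Condition on the history up to time $t_a$, with no alarm so far. Suppose that some link has its first discrepancy at position $l_0\le\Lambda$. Let $\Delta\ne0$ be the sum modulo 2 of the two binary encodings at that position, and let $\omega_t$ be the vector drawn on this link in round $t$.

Apart from the records, the coins affect the state only through (T4). Along a continuation without alarms, all counters and digits are therefore deterministic.

In a round $t\ge t_a+\Lambda$, both ends pair positions $1,\dots,l_0$ with the same vectors $\omega_t,\dots,\omega_{t-l_0+1}$. Positions before $l_0$ cancel. The two parities thus differ by

$$\langle\omega_{t-l_0+1},\Delta\rangle+\chi_t \pmod 2,$$

where $\chi_t$ depends only on the conditioned history and on vectors drawn before round $t-l_0+1$. Given those vectors, which also determine the earlier parity comparisons on this link, the difference is a uniform bit.

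Hence the $u$ audits in rounds $t_a+\Lambda,\dots,t_a+\Lambda+u-1$ all pass with probability at most $2^{-u}$. All these rounds precede $t_b$. □

### E. Main convergence results

*Proof of Theorem 2:* The countdown, the vector $q_{ij}$ and two further bits fit in

$$B_0=\lceil\log_2(2D+1)\rceil+n_0\lceil\log_2(2Q+1)\rceil+2$$

bits. Each lane, or the random vector, takes at most $3n_0$ more.

Since the algorithm is time-invariant, we may take $t_0=0$. Lemmas 4 and 5 then give (i), which is vacuous if $P_{k+k_0}=\infty$, and the probability bound in (ii).

Applying (5) at $\xi=0$ gives $\|x^*\|\le\Gamma\le U$, so $\varepsilon_t\le4U$ always. Taking $u=2k$ gives $\mathbb E\,\varepsilon_t^2\le4^{-k}+16U^24^{-k}$ at the stated times. □

*Proof of Corollary 1:* (a) Necessity follows from Theorem 1. For sufficiency, let $P_l$ be the largest power of two not exceeding $\varphi(\max\{1,l-k_0\})$. Then $\sum_l1/P_l<\infty$, and

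$$T(k)\le5D+3H(k+k_0)+\varphi(k).$$

This is $O(\varphi(k))$, because $k/\varphi(k)\le\sum_l1/\varphi(l)$.

(b) Theorem 1 gives

$$\frac{4cB}{n}\ge\sum_{k=4}^K\frac1{h(k+k_0)}=\frac{\ln K}{h}-O(1).$$

For the upper bound we use the theorem of Nash-Williams and Tutte [19], [20]: every $2j$-edge-connected graph contains $j$ edge-disjoint spanning trees. Our graph thus contains $\max\{1,\lfloor c/2\rfloor\}\ge c/3$ such trees. Divide the coordinates evenly among them, so that $n_0\le\lceil3n/c\rceil$.

Fix admissible $\rho,\tau,\gamma$, take $H$ and $k_0$ from (8), and set $h_0=10D+6H$. For $l\le K+k_0$, let $P_l$ be the largest power of two not exceeding $hl/2$. Set $P_l=\infty$ for larger $l$.

Theorem 2 gives $T(k)\le h(k+k_0)$ for $k\le K$. The bound on the message length follows from

$$\sum_l\frac1{P_l}\le\frac4h\big(1+\ln(K+k_0)\big).$$

(c) We may assume $g_S+4h<S$. Comparing the sum in (3) with an integral gives

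$$\frac{4cB}{n}\ge\frac1h\int_{g_S+4h}^S\Big(\frac1w-\frac1S\Big)dw\ge\frac1h\Big(\ln\frac{S}{g_S+4h}-1\Big),$$

which rearranges to the claim. □

## IV. Comparison and Limitations

Table I compares the guarantees. The graph, $n$, $\mu$ and $L$ are fixed, and $2^{-K}$ is the error floor.

**TABLE I.** Message length and recovery from an arbitrary state.

| Scheme | Bits per coordinate | Guarantee from an arbitrary state |
|---|---|---|
| LT-ADMM with a static quantizer [1] | order $K$ | linear, down to $O(2^{-K})$ (Lemma 1) |
| Differential quantizers [5]–[7] | $O(1)$ | not covered, as coder states must agree |
| Algorithm 1, finitely many digits audited | $O(\log K)$, optimal if deterministic | linear, down to $2^{-K}$ |
| Algorithm 1, all digits audited periodically | $O(1)$ | exact, $T(k)=O(k\log^{1+\delta}k)$ |
| Algorithm 1, random audit | $O(1)$ | exact, linear in mean square |

The hard instances in Theorem 1 are averaging problems, so the impossibility already applies to average consensus.

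The optimality statements concern the dependence on accuracy and, in Corollary 1(b), the coefficient of $\ln K$. We do not claim that $H$ or $B_0$ depends optimally on the condition number or the graph, and $B_0$ dominates the message length at moderate accuracies. Algorithm 1 needs the constants in (8) and the diameter at design time. It uses exact local arithmetic, and its strings grow in proportion to the precision reached.

## V. Conclusions

For smooth, strongly convex learning with bounded minimizers on a synchronous network, the recovery profiles of deterministic algorithms with bounded messages are, up to constant factors, exactly those with $\sum_k1/T(k)<\infty$. This excludes linear convergence, and private randomness restores it. The error floor observed for quantized LT-ADMM can therefore be removed without giving up recovery from arbitrary states. The exact constant in Corollary 1(b), and the corresponding law for asynchronous networks, remain open.
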